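# How Wide Must a Chain of Skip Connections Be to Reform the Loss Landscape?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Shen, Zhao and Zhang showed that one skip connection makes the sub-level sets of the loss connected above the loss of the best linear predictor. They left the case of general skip connection networks open. We determine exactly how far their theorem extends to chains of ReLU residual blocks, for all block widths and all input dimensions $n\ge5$. It holds if and only if the width of the residual stream reaches an explicit threshold, which in a deep chain of equal blocks is about half the number of neurons. Below the threshold, even noiseless isotropic linear regression has spurious valleys whose depth does not decrease with the width. If the last block has at least two neurons, the depth can be arbitrarily close to the largest possible value. For the unpadded stream of Wang et al., we also find the first dimension in which the sub-level sets can have a hole, provided at least four neurons follow the first block.

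## 1 Introduction

Skip connections are meant to ensure that extra layers do no harm. Wang et al. [2020] expressed this in terms of the topology of the loss. Their Theorem 6 concerns the model $W(x+Vg(\theta,x))$. It says that, whatever the branch $g$ and the data, no barrier separates two parameter values above the loss of the best linear predictor. The same mechanism completes the proof of their Theorem 11, which compares a regularized network with a two-layer one.

Both theorems allow only one skip connection, and the authors ask whether an arbitrary skip connection network avoids minima worse than shallower networks. In a chain of blocks, all signals share one stream of finite width. This raises two questions:

1. For which chains does the connectedness theorem hold?
2. When it fails, how deep can the valleys be, and when it holds, how far are the sub-level sets from being contractible?

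We compare the linear model $\beta\cdot x$, $x\in\mathbb R^n$, with the network

$$h_0=Ax\in\mathbb R^m,\qquad h_s=h_{s-1}+V_s\,g_s(\theta_s,U_sh_{s-1})\quad(1\le s\le T),\qquad f=w\cdot h_T. \tag{1}$$

Here $m\ge n$, and the fixed matrix $A=[e_1,\dots,e_n]$ pads the input with zeros. The branch $g_s$ maps $\mathbb R^{k_s}$ to $\mathbb R^{k_s'}$. A *ReLU block* has $g_s=\sigma$, the entrywise ReLU, and $k_s'=k_s\ge1$. Put

$$I_t=n+\sum_{s<t}k_s',\qquad O_t=1+\sum_{s>t}k_s,\qquad m^*=\min_{1\le t\le T}\max\{I_t,\ O_t,\ \min(I_t,O_t)+1\}.$$

Thus $I_t$ counts the signals written to the stream before block $t$, and $O_t$ counts those read from it afterwards. The inequality $m\ge m^*$ says that, for some $t$, both counts are at most $m$ and one of them is smaller.

**Theorem 1 (informal).** *Consider ReLU blocks, the squared loss and $5\le n\le m$.*

1. *The sub-level sets above the linear level are connected for every data distribution if and only if $m\ge m^*$.*
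2. *If $m<m^*$, there are data with $\mathbb E\,xx^T=I$ and $y=x_1$ that have a spurious valley of depth arbitrarily close to $1$, the largest possible value. When $k_T=1$, we obtain $1/2$ in place of $1$.*
3. *If $n=m$ and $5\le O_1\le m$, these sub-level sets never have holes of dimension less than $m-O_1$. In dimension $m-O_1$ they can have holes as deep as the valleys in part 2.*

For $T$ blocks of width $k$ with $n\le(T-1)k$, the threshold lies between $(n+(T-1)k)/2$ and $(n+Tk)/2+1$. Widening all layers together therefore does not help. Two blocks as wide as the stream have valleys of depth almost $1$ for every $m$, already with $n=5$.

## 2 Related Work

Freeman and Bruna [2017] bounded the barriers between components of sub-level sets for wide regularized two-layer networks, and Baturin [2026] obtained rates for Lipschitz losses. Venturi et al. [2019] and Kuditipudi et al. [2019] constructed data on which plain two-layer networks of a given width have spurious valleys or disconnected minima. Like theirs, our data are tailored to the architecture. Nguyen [2021] separated minima by the sign of a determinant, an idea that reappears in our borderline case.

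For one residual unit, Shamir [2018] and Kawaguchi and Bengio [2019] proved that local minima are no worse than linear predictors. Zimmermann et al. [2026] showed that a linear skip removes spurious minima in a shallow Gaussian model. The closest works on chains are the following two.

- Yun et al. [2019] take $h_0=x$ and $O_1\le m$. They prove that a twice differentiable critical point with a full-rank representation is either a strict saddle or no worse than linear.
- Chen et al. [2021] compare local minima with linear predictors when the columns of $A,V_1,\dots,V_{T-1}$ are independent, which requires $I_T\le m$.

These are sufficient conditions for local statements, and they correspond to the ends $t=1$ and $t=T$ of our formula. In a deep chain of equal blocks, both need about twice our width. Our condition concerns global connectedness and is also necessary.

We borrow three further ideas. The relation between residual and densely connected networks is used by Chen et al. [2021]. The rank constraint behind our examples belongs to the theory of triangular matrix completion [Kaashoek and Woerdeman, 1988]. Recovering ReLU weights from kinks goes back at least to Rolnick and Kording [2020] and Phuong and Lampert [2020]. We need a version of it that sees only the zero set of the network.

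## 3 Preliminaries: Valleys, Holes and Their Depth

Let $\xi$ collect $w$ and all $U_s,V_s,\theta_s$, ranging over a Euclidean space. Define

$$F(\xi)=\mathbb E\,L(f(x),y),\qquad F_{\rm lin}=\inf_\beta\mathbb E\,L(\beta\cdot x,y),\qquad \Omega(\lambda)=\{\xi:F(\xi)<\lambda\}.$$

Throughout, the data are bounded, $L$ and the $g_s$ are continuous, and $L$ is convex in its first argument. Hence $\Omega(\lambda)$ is open.

A *valley* is an open set $\mathcal V$ with $\inf_{\mathcal V}F<\inf_{\partial\mathcal V}F$. It is *spurious* if $\inf_{\mathcal V}F>\inf F$, and its *depth* is the difference of the first two infima. A *hole of dimension $\nu$* and depth at least $\lambda'-\lambda$ is a map $\mathbb S^\nu\to\Omega(\lambda)$ that is not null-homotopic in $\Omega(\lambda')$, where $\lambda'\ge\lambda$. For $\nu=0$, this depth is the energy gap studied by Wang et al.

**Lemma 2.** *If $\lambda>\mathbb E\,L(0,y)$, then $\Omega(\lambda)$ is contractible.*

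*Proof.* Shrink $w$ to zero, which keeps the loss below $\lambda$ by convexity. Then shrink the other parameters. ∎

For the squared loss with $\mathbb E\,y^2=1$, no hole or spurious valley is therefore deeper than $1$.

**Remark 3.1.** One ReLU block with $n=m$ already has a deep hole of dimension $m-1$. Let $x$ be uniform on $\{\sqrt m\,e_a\}_{a\le m}$ and $y=x_1$. For $\omega\in\mathbb S^{m-1}$, the network $\epsilon\omega\cdot(x+\epsilon^{-1}\omega\,\sigma(x_1))$ has loss $\epsilon^2$. This sphere does not contract in $\Omega(1)$, because $w\ne0$ there. In particular, the case of one input and one output must be excluded from Theorem 6 of Wang et al.

## 4 Warm up: Wide Streams

The positive result allows arbitrary branches and convex losses.

**Theorem 3.** *Let $\lambda>F_{\rm lin}$.*

1. *If $m\ge m^*$, then $\Omega(\lambda)$ is path connected.*
2. *If $0\le j<m-O_1$, every map $\mathbb S^j\to\Omega(\lambda)$ is null-homotopic in $\Omega(\lambda)$.*

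*Proof.* Choose $\beta\ne0$ with $\mathbb E\,L(\beta\cdot x,y)<\lambda$, and let

$$\Lambda=\{\xi: A^Tw=\beta,\ w^TV_s=0\text{ for all }s\}\subset\Omega(\lambda).$$

This set is contractible: shrink the $V_s$, then the $U_s$ and $\theta_s$, and move $w$ within an affine space.

For a block $t$, let $G=[A,V_1,\dots,V_{t-1}]$, which has $I_t$ columns. Let $E$ be the span of the rows of $U_{t+1},\dots,U_T$, so $\dim E\le O_t-1$. By Lemma 4 below, $\xi$ is joined to $\Lambda$ within $\Omega(\lambda)$ if some $w'$ satisfies

$$G^Tw'=(\beta,0),\qquad [w,w']\cap E=\emptyset. \tag{2}$$

*Part 1.* Take $t$ attaining $m^*$. Since $\Omega(\lambda)$ is open, we may perturb $\xi$ slightly. In particular, we may assume that $G$ has independent columns.

Suppose $I_t<m$ and $O_t\le m$. Choose $u\ne0$ orthogonal to $E$. After a small common rotation of $u$ and the rows spanning $E$, we have $u\notin\operatorname{range}G$. Perturb $w$ so that $u\cdot w\ne0$. Solve $G^Tw'=(\beta,0)$ together with $u\cdot w'=u\cdot w$. Then (2) holds.

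Suppose instead $I_t\le m$ and $O_t<m$. Take any solution of $G^Tw'=(\beta,0)$. A small rotation of $E$ gives $w'\notin E$. Since $E+\mathbb Rw'$ is a proper subspace, we can perturb $w$ out of it. Again (2) holds.

*Part 2.* Take $t=1$ and $w'=A\beta$. Let $\mathcal D$ be the set of parameters where $w'$, $w$ and the rows of $U_2,\dots,U_T$ are dependent. This means that $O_1$ free vectors are dependent in the $(m-1)$-dimensional space $\mathbb R^m/\mathbb Rw'$. So $\mathcal D$ is a finite union of submanifolds of codimension at least $m-O_1$.

By transversality, a map $\mathbb S^j\to\Omega(\lambda)$ can be perturbed to miss $\mathcal D$. Off $\mathcal D$, condition (2) holds and $\dim E$ is constant, so the path of Lemma 4 is continuous in $\xi$. It deforms the map into $\Lambda$. ∎

**Lemma 4.** *If (2) holds, there is a path from $\xi$ to $\Lambda$ along which the network computes $(1-\tau)f+\tau\,\beta\cdot x$, $0\le\tau\le1$.*

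*Proof.* Let $\Pi$ be the orthogonal projection onto $E^\perp$. Set

$$w_\tau=(1-\tau)w+\tau w',\qquad V_s(\tau)=V_s-\tau\,\frac{\Pi w_\tau}{\|\Pi w_\tau\|^2}\,w'^TV_s\quad(s\ge t),$$

and keep everything else fixed. No product $U_{s'}V_s$ with $s'>s$ changes, so every branch receives the same input as before. For every $s$ we have $w_\tau^TV_s(\tau)=(1-\tau)w^TV_s$. Finally, $A^Tw_\tau=(1-\tau)A^Tw+\tau\beta$. ∎

## 5 Main Results

### 5.1 Assumptions and Preliminary Lemmas

**Assumption 1.** All blocks are ReLU blocks, with $N$ neurons in total. The loss is $(f-y)^2$, and $5\le n\le m$. With $t$ the largest index such that $I_t\le m$, one of the following holds:

- **(a)** $O_t>m$;
- **(b)** $I_t=O_t=m$;
- **(c)** $n=m$, so that $t=1$, and $5\le O_1<m$.

If $m<m^*$, then (a) or (b) holds. In all three cases, $t<T$ and $I_{t+1}>m$. Put $\nu=\max(m-O_t,0)$.

Let $\mathcal E$ be the set of *early* neurons, those in blocks $1,\dots,t$. Let $\mathcal L$ be the set of remaining, *late* neurons. Then $|\mathcal E|\ge m-n+1$ and $|\mathcal L|=O_t-1\ge4$.

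**Connection arrays.** The *sources* are the inputs $1,\dots,n$ and the neurons. Source $i$ writes along a vector $v_i$, which is a column of $A$ or of some $V_s$. The *readers* are the neurons and the output $o$. Reader $j$ reads along a vector $u_j$, which is a row of some $U_s$, or $u_o=w$.

Write $i\prec j$ if $i$ is an input, or $j=o$, or $i$ lies in an earlier block than $j$. The network depends only on the *array* $c_{ji}=u_j\cdot v_i$, $i\prec j$, through

$$\phi_a=x_a\ \text{ for inputs},\qquad z_j=\sum_{i\prec j}c_{ji}\phi_i,\qquad \phi_j=\sigma(z_j)\ \text{ for neurons},\qquad f=z_o.$$

These formulas define a function $f_c$ for every array $c$. Call $c$ *realizable* if it comes from some $\xi$. For an increment $\Delta$ of an array, let $\Delta'$ be $\Delta$ without the column of input $1$.

**The reference network.** Choose a neuron $p$ in block $t+1$ and a neuron $q\ne p$ in block $T$. Put $\zeta_q=0$, and give the neurons other than $p,q$ distinct positive integers $\zeta_j$. Set

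$$u_p=e_1+e_2,\qquad u_j=e_3+\zeta_je_4+\zeta_j^2e_5\ \text{ for neurons }j\ne p,\qquad w=u_q-u_p.$$

List the early neurons in block order. The first $m-n$ of them write along $e_1+e_{n+1},\dots,e_1+e_m$. The next one, called $d$, and all remaining early neurons write along $e_1$. Set $v_p=-2e_2$, $v_q=2e_2$, and $v_j=e_2$ for the other late neurons.

Call the resulting array $c^0$. For each neuron $j\ne p$ we have $z_j=\ell_j(x):=x_3+\zeta_jx_4+\zeta_j^2x_5$. Any three of these linear forms are independent. Moreover,

$$f_{c^0}=|x_1+x_2+Q|-P,\qquad Q=\sum_{j\in\mathcal E}\sigma(\ell_j),\qquad P=|x_3|+\sum_{j\in\mathcal L\setminus\{p,q\}}\sigma(\ell_j), \tag{3}$$

where $z_p=x_1+x_2+Q$ and $|x_3|=2\sigma(\ell_q)-x_3$.

The *anchors* are the entry $(p,2)$ and the entries $(j,3)$ for all readers $j\ne p$. They equal $1$ in $c^0$. If $k_T=1$, the entry $(q,2)$, which equals $0$, is an additional anchor. An array is *normalized* if it agrees with $c^0$ at the anchors.

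The first lemma says that zeros of the network determine its normalized array locally. Zeros on $\{x_1=0\}$, where our labels will vanish, determine everything except one column.

**Lemma 5.** *Let $c^*$ be normalized and sufficiently close to $c^0$. There are $r,C>0$ and sets $Z_0\subset\{x_1=0\}$ and $Z_1\subset\mathbb R^n$, each consisting of $O(N(N+n))$ zeros of $f_{c^*}$, with the following properties. The set $Z_1$ spans $\mathbb R^n$, and every normalized $c=c^*+\Delta$ with $\|\Delta\|\le r$ satisfies*

$$\|\Delta'\|\le C\max_{Z_0}|f_c|,\qquad \|\Delta\|\le C\max_{Z_1}|f_c|.$$

*Proof.* Let $X$ be $\mathbb R^n$ or $\{x_1=0\}$. In the second case, ignore the column of input $1$, on which $f_c|_X$ does not depend. Put $Y=X\cap\{x_2=0\}$. Over $Y\cap\{P>0\}$, the zero set of $f_{c^0}$ consists of two sheets,

$$x_2=-x_1-Q\pm P.$$

We have $\phi_p=P$ on the upper sheet and $\phi_p=0$ on the lower one. Call a point of a sheet *regular* if no $\ell_j$ vanishes there. We use the following fact.

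> $(*)$ Let $Y'$ be $Y$ or $Y\cap\ker\ell_j$. Suppose that a linear form plus $\sum_i\alpha_i\sigma(\ell_i)$ vanishes on $Y'\cap\{P>0\}$, with $i=j$ omitted in the second case. Then all $\alpha_i=0$, and the linear form vanishes on $Y'$.

To prove it, fix $i$ and choose $i'\in\mathcal L\setminus\{p,i,j\}$. Since any three forms are independent, $Y'\cap\ker\ell_i$ has a point where $\ell_{i'}>0$ and no form other than $\ell_i,\ell_j$ vanishes. At this point $P>0$, and $\sigma(\ell_i)$ is the only term that is not differentiable along $Y'$. So $\alpha_i=0$. The linear form then vanishes on a nonempty open subset of $Y'$, which proves $(*)$.

Now let $\Delta$ vanish at the anchors. Suppose that the derivative $\dot f$ of $f_c$ at $c^0$ in direction $\Delta$ vanishes at all regular points. We show that $\Delta=0$.

Put $D_j=\sum_{i\prec j}\Delta_{ji}\phi_i$, which is continuous along each sheet. The chain rule gives

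$$\dot f=D_o+(1\pm1)D_p+\sum_{j\ne p,o}B_j\,\mathbf 1[\ell_j>0]\,D_j.$$

The sign is that of the sheet. The coefficient $B_j$ is $\pm1$ for early neurons, $-2$ for $q$, and $-1$ for the other late neurons.

*Rows $j\ne p,o$.* The jump of $\dot f$ across $\ell_j=0$ must vanish. Hence $D_j=0$ on both sheets over $Y\cap\ker\ell_j\cap\{P>0\}$, first where no other form vanishes, and then everywhere by continuity. On the lower sheet,

$$D_j=-\Delta_{j2}(x_1+Q+P)+\sum_{\text{inputs }a\ne2}\Delta_{ja}x_a+\sum_{\text{neurons }i\prec j,\ i\ne p}\Delta_{ji}\sigma(\ell_i). \tag{4}$$

We claim that $\Delta_{j2}=0$. If $k_T=1$ and $j=q$, this entry is an anchor. Otherwise the last block contains a neuron $i\notin\{j,p\}$. Here we use that, if this block contains $p$, it contains all the late neurons. Since $i\not\prec j$, the coefficient of $\sigma(\ell_i)$ in (4) is a nonzero multiple of $\Delta_{j2}$, and $(*)$ proves the claim.

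By $(*)$ again, the coefficients of the last sum in (4) vanish, and the middle sum is a multiple of $\ell_j$ on $Y$. The anchor $\Delta_{j3}=0$ forces this multiple to be zero. If $p\prec j$, the upper sheet now gives $\Delta_{jp}P=0$. So row $j$ vanishes.

*Rows $o$ and $p$.* On the lower sheet we now have $D_o=0$, and (4) also holds for $j=o$. The coefficient of $x_3$ in its linear part is $\Delta_{o2}+\Delta_{o3}=\Delta_{o2}$. By $(*)$, we get $\Delta_{o2}=0$, and then row $o$ vanishes except possibly for $\Delta_{op}$.

The upper sheet gives $\Delta_{op}P+2D_p=0$. Since $\Delta_{p2}=0$, the function $D_p$ involves only early neurons and inputs other than $x_2$. The coefficient of $\sigma(\ell_q)$ gives $\Delta_{op}=0$, and $(*)$ then shows that row $p$ vanishes. Thus $\Delta=0$.

For each choice of $X$, we can therefore select regular points on which $\Delta\mapsto\dot f$ is injective, using no more points than the array has entries. For $X=\mathbb R^n$, the regular points span $\mathbb R^n$, and we add $n$ spanning ones.

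Near these points and near $c^0$, the activation patterns are constant, $f_c(x)$ is a polynomial, and $\partial f/\partial x_2$ is close to $\pm1$. A small change of their $x_2$-coordinates turns the points into zeros of $f_{c^*}$ and preserves injectivity and spanning. Taylor's formula at $c^*$ gives the two inequalities. ∎

The second lemma turns the limited width of the stream into a constraint on the predictions at the two points

$$a^+=(1,0,1,-2,0,\dots,0),\qquad a^-=(1,-2,-1,-2,0,\dots,0).$$

**Lemma 6.** *Arbitrarily close to $c^0$ there is a normalized array $c^*$, with a smooth map $\mu$ from a neighborhood of $c^*$ to $\mathbb R^{\nu+1}$, such that the following hold. We write $\mu_1$ for the first coordinate of $\mu$.*

1. *Near $a^\pm$ we have $f_{c^*}(x)=\pm(x_1+x_2-x_3)$. For $c=c^*+\Delta$ near $c^*$,*
$$f_c(a^+)+f_c(a^-)=2\mu_1(c)+O(\|\Delta'\|).$$
2. *In case (a), $c^*$ is realizable, and $\mu=0$ at every realizable array near $c^*$.*
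3. *In cases (b) and (c), $\mu\ne0$ at every realizable array near $c^*$. For each small $\rho>0$, there is a continuous family of parameters $\xi_\omega$, $\omega\in\mathbb S^\nu$, whose arrays are normalized, lie at distance $\rho$ from $c^*$, and have $\mu=\rho\omega$.*

*Proof.* Let $\mathcal G$ consist of the inputs and the first $m-n$ early neurons. Choose rows $\mathcal R\subset\mathcal L$ containing $p,q$, and equally many columns $\mathcal J$ containing $2,3$, as follows.

- In case (a), take $|\mathcal R|=m$ and $\mathcal J=(\mathcal G\setminus\{1\})\cup\{d\}$.
- In cases (b) and (c), take $\mathcal R=\mathcal L$ and $\mathcal J\subset\mathcal G\setminus\{1\}$. Here $\mathcal G$ is exactly the set of sources before block $t$, and $d$ lies in block $t$.

In the reference network, the vectors $v_i$, $i\in\mathcal J$, are independent. Let $v_i^*$ be dual vectors. Match $\mathcal R\setminus\{p,q\}$ with $\mathcal J\setminus\{2,3\}$, and add $\epsilon v_i^*$ to the reader matched with $i$. This preserves the anchors. The determinant of $c_{\mathcal{RJ}}$ becomes a polynomial in $\epsilon$ with leading coefficient $\pm1$, so it is nonzero for small $\epsilon\ne0$. Fix such an $\epsilon$.

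Near the resulting array, define

$$\alpha(c)=c_{o\mathcal J}\,c_{\mathcal{RJ}}^{-1},\qquad \mu_i(c)=c_{oi}-\sum_{j\in\mathcal R}\alpha_j(c)\,c_{ji}\quad(i\in\mathcal G\cup\{d\}),\qquad \mu=(\mu_i)_{i\in\mathcal G\setminus\mathcal J}.$$

The set $\mathcal G\setminus\mathcal J$ has $\nu+1$ elements and contains input $1$. Since $w=u_q-u_p$, our array has $\alpha_q=1$, $\alpha_p=-1$, all other $\alpha_j=0$, and all $\mu_i=0$.

In case (a), this array is $c^*$. In cases (b) and (c), change $c_{od}$ slightly, so that $\mu_d\ne0$. In case (b), also change $c_{d1}$ slightly, so that the square matrix $c_{\mathcal R\cup\{d\},\mathcal G}$ is invertible. This is possible because its determinant is affine in $c_{d1}$ with slope $\pm\det c_{\mathcal{RJ}}$. Neither change affects $\alpha$ or $\mu$. Call the result $c^*$.

*Part 1.* For arrays near $c^0$, only $p$ and $q$ are active near $a^+$, and no neuron is active near $a^-$. Our changes involve only inactive neurons, so (3) gives the formula for $f_{c^*}$. If $\Delta'=0$, then

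$$f_c(a^-)=\Delta_{o1},\qquad f_c(a^+)=\Delta_{o1}+2\Delta_{p1}-2\Delta_{q1},\qquad \mu_1(c)=\Delta_{o1}+\Delta_{p1}-\Delta_{q1}.$$

So the smooth function $f_c(a^+)+f_c(a^-)-2\mu_1(c)$ vanishes when $\Delta'=0$. It is therefore $O(\|\Delta'\|)$.

*Part 2.* For a realizable array, $\mu_i=\tilde w\cdot v_i$, where $\tilde w=w-\sum_j\alpha_ju_j$. The vector $\tilde w$ is orthogonal to all $v_i$ with $i\in\mathcal J$. In case (a), these vectors form a basis of $\mathbb R^m$, because $c_{\mathcal{RJ}}$ is invertible. Hence $\tilde w=0$.

*Part 3.* For a realizable array near $c^*$, we have $\mu_d\ne0$, so $\tilde w\ne0$. The vectors $v_i$, $i\in\mathcal G$, form a basis. In case (b), this follows from the invertibility of $c_{\mathcal R\cup\{d\},\mathcal G}$. In case (c), they are the columns of $A$. Hence $\mu\ne0$.

To construct $\xi_\omega$, add $\rho\omega$ to the entries $c^*_{oi}$ with $i\in\mathcal G\setminus\mathcal J$. The new array $c$ is normalized and has $\mu=\rho\omega$. Therefore $M=c_{\mathcal L\cup\{o\},\mathcal G}$ has full row rank. Fill the undefined entries of $c$ with zeros, and realize $c$ as follows:

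- Let $(v_i)_{i\in\mathcal G}$ be the standard basis.
- Let $u_j=(c_{ji})_{i\in\mathcal G}$ for every reader $j$.
- Let $v_i=M^T(MM^T)^{-1}c_{\mathcal L\cup\{o\},i}$ for $i\notin\mathcal G$.

Early neurons read only sources in $\mathcal G$, so $u_j\cdot v_i=c_{ji}$ whenever $i\prec j$. The construction is continuous in $\omega$. ∎

### 5.2 Main Theorem

**Theorem 7.** *Suppose Assumption 1 holds. Let $H=1$ if $k_T\ge2$, and $H=1/2$ if $k_T=1$. Let $\lambda,\delta>0$ with $\lambda+2\delta<H$. There is a uniform distribution on $O(N(N+n))$ samples, with $\mathbb E\,xx^T=I$ and $y=x_1$, such that:*

1. *In cases (a) and (b), there is an open set $\mathcal V$ of parameters with*
$$H\lambda-\delta\le\inf_{\mathcal V}F\le\lambda+\delta,\qquad F\ge H-\delta\ \text{ on }\partial\mathcal V.$$
2. *In cases (b) and (c), some map $\mathbb S^\nu\to\Omega(\lambda+\delta)$ is not null-homotopic in $\Omega(H-\delta)$.*

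**Remark 5.1.** These data have $F_{\rm lin}=\min F=0$, and the zero predictor has loss $1$. When $k_T\ge2$, the floor of the valley can be placed near any level between these two values. Leaving the valley requires predicting almost as badly as zero.

*Proof.* We first build weighted data. Next we bound the loss on a region of parameters whose arrays are close to $c^*$ up to scaling. We then read off the topology and normalize the data.

Take $c^*$ from Lemma 6, close enough to $c^0$ for Lemma 5. Shrink $r$ so that both lemmas apply on the closed ball of radius $r$ about $c^*$, and every array in this ball is entrywise within $1/2$ of $c^0$. Below, $\eta>0$ is small, and the constants $C$ do not depend on it.

**Step 1: The data.** Put $b^\pm=a^\pm\pm\eta^3e_2$, label every point by its first coordinate, and let

$$F=\frac\lambda2\sum_\pm(f(a^\pm)-1)^2+\frac{1-\lambda}2\sum_\pm(f(b^\pm)-1)^2+\eta^{-2}\sum_{x\in Z_0}f(x)^2+\eta^2\sum_{x\in Z_1}(f(x)-x_1)^2. \tag{5}$$

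The zero predictor has loss $1+O(\eta^2)$. The function $\eta^{-3}f_{c^*}$ equals $1$ at $b^\pm$ and vanishes at all other data points. Its loss is $\lambda+O(\eta^2)$.

**Step 2: The barrier when $k_T\ge2$.** Let $\gamma_j$ be the anchor entry in row $j$ of the array of $\xi$. Call $\xi$ *admissible* if all $\gamma_j>0$. In that case, divide every $u_j$ by $\gamma_j$, and multiply $v_j$ by $\gamma_j$ for every neuron $j$. This gives a normalized realizable array $\hat c$, continuous in $\xi$, with $f=\gamma f_{\hat c}$ for $\gamma=\gamma_o$. Define the open set

$$\mathcal U=\{\xi\text{ admissible}:\ \|\hat c-c^*\|<r,\ \gamma>\eta^{-2}\}.$$

On $\mathcal U$, every neuron $j$ satisfies $|c_{oj}|\gamma_j=\gamma_o|\hat c_{oj}|\ge\eta^{-2}/2$. So $\gamma_j$ cannot vanish at a limit point, and all of $\overline{\mathcal U}$ is admissible. We claim that

$$\xi\in\overline{\mathcal U},\ \ \mu_1(\hat c)\le0\quad\Longrightarrow\quad F(\xi)\ge\begin{cases}H\lambda-C\eta&\text{always},\\ H-C\eta&\text{if }\xi\in\partial\mathcal U.\end{cases} \tag{6}$$

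We may assume $F(\xi)\le1$. Then (5) gives $|f|\le\eta$ on $Z_0$ and $|f|\le C/\eta$ on $Z_1$. With $\Delta=\hat c-c^*$, Lemma 5 yields

$$\gamma\|\Delta'\|\le C\eta,\qquad \|\Delta\|\le\frac{C}{\gamma\eta}\le C\eta<r.$$

Part 1 of Lemma 6 and $\mu_1\le0$ now give

$$\gamma\,\big(f_{\hat c}(a^+)+f_{\hat c}(a^-)\big)\le C\eta. \tag{7}$$

By convexity, the mean squared error on the pair $a^\pm$ is at least $1-C\eta$. This proves the first bound in (6).

If $\xi\in\partial\mathcal U$, then $\|\Delta\|<r$ forces $\gamma=\eta^{-2}$. The functions $f_{\hat c}$ are uniformly Lipschitz, so replacing $a^\pm$ by $b^\pm$ changes the left side of (7) by at most $C\gamma\eta^3=C\eta$. The pair $b^\pm$ therefore also has mean squared error at least $1-C\eta$. This proves the second bound.

**Step 3: The barrier when $k_T=1$.** The last block is now the neuron $q$, and one more scaling preserves the zero set. Put $w^-=w$ and $w^+=w+c_{oq}u_q$. If $c_{oq}<0$, then $f=\min_\pm w^\pm\cdot h_{T-1}$.

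Call $\xi$ admissible if $c_{oq}<0$, if $\gamma_j>0$ for all neurons $j\ne q$, and if

$$w^-\cdot v_3>0>w^+\cdot v_3,\qquad w^\pm\cdot v_2<0. \tag{8}$$

There are unique $\gamma^\pm>0$ such that $\hat w^\pm=w^\pm/\gamma^\pm$ satisfy $\hat w^-\cdot v_3=1$ and $\hat w^+\cdot v_2=\hat w^-\cdot v_2$. Set

$$\hat w=\hat w^-,\qquad \hat c_{oq}=(\hat w^+-\hat w^-)\cdot v_3<0,\qquad \hat u_q=(\hat w^+-\hat w^-)/\hat c_{oq}.$$

Rescale $v_q$ so that its product with $\hat w$ is $\hat c_{oq}$, and rescale the other neurons as in Step 2. This gives a normalized realizable array $\hat c$, continuous in $\xi$, with

$$f_{\hat c}=\min_\pm\hat w^\pm\cdot h_{T-1},\qquad f=\min_\pm\gamma^\pm\hat w^\pm\cdot h_{T-1}.$$

Define $\mathcal U$ as before, with $\gamma=\min(\gamma^+,\gamma^-)$. On $\mathcal U$, the four numbers in (8) have absolute value at least $\eta^{-2}/2$. So (8) persists on $\overline{\mathcal U}$, where it implies $w^+\ne w^-$ and hence $c_{oq}<0$. The other $\gamma_j$ stay positive as in Step 2, since $\gamma_o=\gamma^-$. Thus $\overline{\mathcal U}$ is admissible.

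Since $|f|\ge\gamma|f_{\hat c}|$, the derivation of (7) is unchanged. So is its extension to $b^\pm$ on $\partial\mathcal U$. Let $x^\pm$ be the pair $a^\pm$ or $b^\pm$, and suppose it satisfies (7). In the network $\hat c$, the neuron $q$ is active at $x^+$ and inactive at $x^-$. Hence $f(x^\pm)\le\gamma^\pm f_{\hat c}(x^\pm)$.

If one of $f_{\hat c}(x^\pm)$ is nonpositive, then $f\le0$ at that point. Otherwise both are at most $C\eta/\gamma$, and $f\le C\eta$ at the point with the smaller $\gamma^\pm$. In either case the pair has mean squared error at least $1/2-C\eta$. This proves (6) with $H=1/2$.

**Step 4: The valley and the hole.** In case (a), take $\mathcal V=\mathcal U$. By Lemma 6, $\mu_1=0$ on $\overline{\mathcal U}$, so (6) gives both lower bounds. Realize $c^*$ and multiply $w$ by $\eta^{-3}$. This is a point of $\mathcal V$ with loss $\lambda+O(\eta^2)$.

In cases (b) and (c), let $\iota(\omega)$ be $\xi_\omega$ with $w$ multiplied by $\eta^{-3}$. The loss is continuous in the array. So for $\rho$ small enough, $\iota$ maps $\mathbb S^\nu$ into $\mathcal U\cap\Omega(\lambda+C\eta)$.

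In case (b), take $\mathcal V=\mathcal U\cap\{\mu_1<0\}$, which contains $\iota(-1)$. Since $\mu_1$ never vanishes on $\mathcal U$, we have $\partial\mathcal V\subset\partial\mathcal U\cap\{\mu_1\le0\}$. Again (6) applies.

For part 2, let $\Omega'=\Omega(H-C\eta)$, with $C$ from (6). Then $\mu_1>0$ on $\Omega'\cap\partial\mathcal U$, and $\mu\ne0$ on $\overline{\mathcal U}$. Choose $\pi:\mathbb S^\nu\to\mathbb S^\nu$ homotopic to the identity and sending the hemisphere $\{\omega_1\ge0\}$ to $e_1$. Define $\Phi:\Omega'\to\mathbb S^\nu$ by

$$\Phi(\xi)=\begin{cases}\pi\big(\mu(\hat c)/\|\mu(\hat c)\|\big),&\xi\in\overline{\mathcal U},\\ e_1,&\xi\notin\mathcal U.\end{cases}$$

The two formulas agree on $\Omega'\cap\partial\mathcal U$, so $\Phi$ is continuous. Since $\Phi\circ\iota=\pi$, the map $\iota$ is not null-homotopic in $\Omega'$.

**Step 5: Normalizing the data.** The network is positively homogeneous, so the weights in (5) can be absorbed by rescaling the samples. A common rescaling then gives $\mathbb E\,y^2=1$ and divides $F$ by $1+O(\eta^2)$.

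The inputs span $\mathbb R^n$, and $y$ is linear in $x$. Hence an invertible substitution $x\mapsto Bx$ achieves $\mathbb E\,xx^T=I$ and $y=x_1$. With $\tilde B=\operatorname{diag}(B,I)$, the linear isomorphism

$$(U_s,V_s,w)\mapsto(U_s\tilde B^{-1},\ \tilde BV_s,\ \tilde B^{-T}w)$$

carries the old landscape to the new one. Taking $\eta$ small completes the proof. ∎

### 5.3 Discussion

Theorems 3 and 7 together give Theorem 1. When $k_T\ge2$, the transition is abrupt. For $\mathbb E\,y^2=1$, the supremum of the energy gap above the linear level is $0$ if $m\ge m^*$ and $1$ if $m<m^*$.

The order of the blocks matters. Take $n=m\ge5$ and one block of width at least $m$. A one-neuron block placed after it preserves the theorem of Wang et al. The same block placed before it allows valleys of depth almost $1$. The case $n=m=O_1$ also has such valleys when $k_T\ge2$, although it meets the width condition of Yun et al. Their local guarantee therefore does not extend to connectedness.

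The threshold $m^*$ is unchanged if $A$ is trained. Cases (a) and (b) never use that $A$ is fixed. In part 1 of Theorem 3, the set $\Lambda$ remains connected, because $\{(A,w):A^Tw=\beta\}$ is an affine bundle over $\mathbb R^m\setminus\{0\}$ and $m\ge2$.

Our examples use scalar outputs and bias-free blocks, and we give no bound on their weights. They do not contradict the regularized Theorem 11 of Wang et al., which concerns one skip connection. We have not settled necessity for $n\le4$. For $m\ge m^*$, the exact dimension of the first hole remains open when $n<m$ or $2\le O_1\le4$.

## 6 Conclusion

For $n\ge5$, a chain of ReLU residual blocks inherits the connectedness of a single skip connection exactly when $m\ge m^*$. Around some block, the stream must hold all earlier writes and serve all later reads, with a spare dimension on at least one side. Otherwise the data can pin the network to weights that use the whole stream, and a barrier of constant height separates it from a perfect linear fit. For the unpadded stream with $O_1\ge5$, each additional coordinate beyond $O_1$ raises the dimension of the first possible hole by one, while its depth stays bounded away from zero.

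## References

- S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
- K.-L. Chen, C.-H. Lee, H. Garudadri and B. D. Rao. ResNEsts and DenseNEsts: Block-based DNN models with improved representation guarantees. NeurIPS, 2021.
- C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.
- M. A. Kaashoek and H. J. Woerdeman. Unique minimal rank extensions of triangular operators. J. Math. Anal. Appl., 1988.
- K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. Neural Networks, 2019.
- R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. NeurIPS, 2019.
- Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.
- M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. ICLR, 2020.
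- D. Rolnick and K. P. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.
- O. Shamir. Are ResNets provably better than linear predictors? NeurIPS, 2018.
- L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR, 2019.
- L. Wang, B. Shen, N. Zhao and Z. Zhang. Is the skip connection provable to reform the neural network loss landscape? IJCAI, 2020. arXiv:2006.05939.
- C. Yun, S. Sra and A. Jadbabaie. Are deep ResNets provably better than linear predictors? NeurIPS, 2019.
- J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
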